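\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CE}{\mathrm{CE}}

\title{Consistent and Efficient On-Line Off-Policy Evaluation\\ under Arbitrary Behavior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An off-policy Temporal Difference (TD) algorithm is consistent if, under linear function approximation, it reaches the limit of on-policy TD. The COP-TD algorithm of Hallak and Mannor and its successors pursue this by learning a ratio of stationary distributions, which presupposes a fixed behavior policy. We remove this requirement. Our algorithm, Flow-TD($\lambda$), is consistent for every $\lambda$ under any unknown, history-dependent behavior that tries each of the target's state-action pairs infinitely often, a condition that is necessary. Under ergodic behavior it is also efficient: its error equals that of the maximum likelihood estimate to first order. For drifting behavior we find a sharp threshold. Suppose the first $t$ samples sweep all pairs $t^{\kappa}$ times. If $\kappa>1/2$, a corrected version of the algorithm is efficient with memory linear in the number of states. If $\kappa<1/2$, efficiency requires quadratic memory, and the corrected algorithm has the best error exponent possible with less.
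\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) estimates the value of a target policy from data collected in another way. With function approximation, the limit of TD learning depends on how states are weighted, and the weighting induced by the data may give a poor limit or none. \citet{HM} proposed COP-TD, which learns a table of corrective weights on-line. Their main theorem (Theorem 1 there) asserts almost sure convergence to the on-policy fixed point. It concerns $\lambda=0$, a finite state space and a fixed, known, ergodic behavior policy. It assumes a moment bound on products of importance ratios and gives no rate.

Data, however, often come from an agent that is learning, or from a system that is revised over time. The stationary ratio then need not exist. We show that it is not needed. We introduce Flow-TD($\lambda$) and prove the following:
\begin{enumerate}
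\item It is consistent for all $\lambda\in[0,1]$, on finite or countable state spaces, under every behavior that visits each target pair infinitely often. Its error bound is uniform over behaviors (Theorem \ref{T1}).
\item It is efficient under every ergodic behavior, including non-Markov ones (Theorem \ref{T2}).
\item With a correction, it stays efficient when visit frequencies do not converge, provided the data sweep all pairs $t^{\kappa}$ times for some $\kappa>1/2$ (Theorem \ref{T3}, Corollary \ref{C1}). No algorithm with subquadratic memory can lower the exponent $1/2$ (Theorem \ref{T4}).
\end{enumerate}

\section{Notations and Background}

Consider a Markov Decision Process (MDP) with state space $\mathcal S$, finite action space $\mathcal A$, discount $\gamma\in[0,1)$, target policy $\pi$ and features $\phi(s)\in\mathbb R^k$. Let $\X=\{(s,a):\pi(a|s)>0\}$. At time $t$ we observe $x_t=(s_t,a_t)$, a reward $r_t$ and $s_{t+1}$. The history up to and including $x_t$ is $\mathcal F_t$. For a function $f$ on $\X$, write $\pi f(s)=\sum_a\pi(a|s)f(s,a)$. The target chain on $\X$ has kernel $(Qf)(x)=\E[\pi f(s_{t+1})\mid x_t=x]$. We put $\phi(s,a)=\phi(s)$.

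Our assumptions are:
\begin{enumerate}
\item Given $\mathcal F_t$, the outcome $(r_t,s_{t+1})$ has the law that the MDP assigns to $x_t$.
\item $\mathcal S$ is finite or countable, and $Q$ is irreducible with stationary distribution $d$. For some $\tau<\infty$ and every bounded $f$, the equation $h-Qh=f-d^\top f$ has a solution with $\|h\|_\infty\le\tau\|f\|_\infty$.
\item $|r_t|\le1$, $\|\phi(s)\|\le1$, and $\sum_xd(x)\phi(x)\phi(x)^\top\succeq\sigma I$ for some $\sigma>0$.
\end{enumerate}
Assumption 1 leaves the choice of actions free, and we call any rule for choosing them a \emph{behavior}. Assumption 2 holds for every finite irreducible chain and every countable, irreducible, uniformly ergodic one. Assumption 3 is a normalization together with linear independence of the features.

Fix $\lambda\in[0,1]$ and put $c=\gamma\lambda$. The TD error is $\delta_t(\theta)=r_t+(\gamma\phi(s_{t+1})-\phi(s_t))^\top\theta$, with mean $\bar\delta_\theta(x)$ at $x$. Define $z:\X\to\mathbb R^k$ by
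\begin{equation}\label{z}
\sum_xz(x)g(x)=\sum_xd(x)\phi(x)\,[(I-cQ)^{-1}g](x)\qquad\text{for all bounded }g.
\end{equation}
The mean update of on-policy TD($\lambda$) is
\begin{equation}\label{mean}
\sum_xz(x)\bar\delta_\theta(x)=-A(\theta-\theta^*),
\end{equation}
where $\theta^*$ is the on-policy fixed point and $v^\top Av\ge(1-\gamma)\sigma\|v\|^2$ for all $v$ \citep{TVR}. Put $q^*=(I-cQ)^{-1}\bar\delta_{\theta^*}$. Then $\sum_xd(x)\phi(x)q^*(x)=0$, so there is a bounded $h^*:\X\to\mathbb R^k$ with $h^*-Qh^*=\phi q^*$. We normalize it by $h^*(x^\circ)=0$ for a fixed pair $x^\circ$.

For finite $\X$, let $N_t(x)$ count the visits to $x$ before time $t$, and let $n_t=\min_xN_t(x)$. Cut time into consecutive \emph{covers}, each ending as soon as all of $\X$ has been visited during it. Let $R_t\le n_t$ be the number of covers completed before $t$. Our benchmark is the certainty equivalence estimate $\theta_t^\CE$, the on-policy fixed point of the empirical MDP. It is the maximum likelihood estimate of $\theta^*$ and uses up to $|\X||\mathcal S|$ counters. We call an estimator \emph{efficient} if it differs from $\theta_t^\CE$ by $o(n_t^{-1/2})$ in probability.

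\section{Previous Work}

Methods that correct the state weighting fall into two groups. The first multiplies importance ratios along the trajectory. It includes full importance sampling \citep{PSD}, Emphatic TD \citep{SMW}, whose limit is generally not $\theta^*$, and the variants of \citet{He}, whose expected update has the fixed point $\theta^*$. All need the behavior probabilities.

The second group learns a distribution ratio. \citet{GB} proved that the exact COP operator iteration converges, and introduced a discounted variant with a different limit. Minimax methods \citep{Liu,Nachum,ZLW} allow function approximation of the ratio, and the latter two do not need the behavior probabilities. \citet{LK1,LK2} obtained finite-sample guarantees for batch ratio estimation and ratio-weighted value fitting without Bellman completeness. \citet{KU} constructed efficient batch estimators of a policy's value. These analyses assume a fixed sampling distribution. Infinitely many visits are known to suffice when the values are tabular \citep{Ts}, and on-policy trajectories can be replayed if the whole log is stored \citep{Mandel}. We know of no earlier on-line linear TD method shown to reach $\theta^*$ under arbitrary behavior, or of an earlier threshold for efficiency in this setting.

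Several of our tools are borrowed. Passing a conserved ``cash'' between nodes visited in arbitrary order is the idea of \citet{APC}, who used it to compute page importance from observed links. We adapt it to sampled transitions and attach eligibility traces to it. State-indexed traces appear in \citet{vH}, and covering times in \citet{EM}. We also use Poisson equations \citep{BMP}, iterate averaging \citep{PJ}, doubly robust corrections \citep{KU} and frozen reference points \citep{Kh}. The lower bound is an indexing argument \citep{KNR}.

\section{Motivation}

There are two reasons not to rest consistency on the convergence of a ratio estimate. First, there may be nothing to converge to. If the behavior on a chain alternates between a left and a right drift, over periods of doubling length, the visit frequencies oscillate forever.

Second, the ratio dynamics of COP-TD can be unstable even under a fixed policy $\mu$. Let $d_\mu,d_\pi$ be the stationary state distributions, $\rho_d=d_\pi/d_\mu$, and $P_\pi$ the target's state transition matrix. The mean ratio update of COP-TD($0,0$) has matrix $B=(P_\pi^\top-I)\,\mathrm{diag}(d_\mu)$, and it is followed by a Euclidean projection. Near $\rho_d$ the mean dynamics are therefore governed by $J=(I-d_\mu d_\mu^\top/\|d_\mu\|^2)B$, acting on $d_\mu^\perp$.

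\begin{lemma}\label{L1}
There is a finite MDP, ergodic under both policies and with $\mu(a|s)>0$ everywhere, for which $J$ has an eigenvalue with positive real part on $d_\mu^\perp$.
\end{lemma}

Thus the stability of $\rho_d$, on which the proof of Theorem 1 of \citet{HM} relies, does not follow from its hypotheses. We do not use that theorem. All proofs are in the appendix.

\section{Flow-TD($\lambda$)}

A distribution is stationary when the flow into every pair equals the flow out of it. We enforce this on the observed path. One unit of mass $u$ is spread over $\X$. A sample at $x_t$ receives the weight $u(x_t)$ and carries a fraction of that mass to the observed successor, where it is divided according to $\pi$. A trace $y$ travels with the mass. Step sizes are functions of the total weight $G_t$ spent so far. Throughout,
\[
\tfrac12<\nu<1,\qquad 0\le b<\nu-\tfrac12 .
\]

\begin{algorithm}[h]
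\caption{Flow-TD($\lambda$)}
\begin{algorithmic}[1]
\STATE Init: $u$ a finitely supported probability vector on $\X$, $y=0$, $\theta_0=\bar\theta_0=0$, $G_0=1$
\FOR{$t=0,1,\dots$}
\STATE Observe $x_t,r_t,s_{t+1}$. If $x_t\notin\X$, set $w_t=0$, $e_t=0$ and keep all variables unchanged. Otherwise:
\STATE $w_t=u(x_t),\quad e_t=y(x_t)+w_t\phi(s_t),\quad\alpha_t=G_t^{-\nu},\quad p_t=G_t^{-b}$
\STATE Multiply $u(x_t)$ and $y(x_t)$ by $1-p_t$
\STATE For each $a$, add $p_t\pi(a|s_{t+1})w_t$ to $u(s_{t+1},a)$ and $p_t\pi(a|s_{t+1})\,c\,e_t$ to $y(s_{t+1},a)$
\STATE $\theta_{t+1}=\theta_t+\alpha_t\delta_t(\theta_t)e_t$
\STATE $G_{t+1}=G_t+w_t,\quad\bar\theta_{t+1}=\bar\theta_t+w_t(\theta_t-\bar\theta_t)/G_{t+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Write $u_t,y_t$ for the tables just before step $t$. The clock $G_t$ cannot stall while the behavior keeps exploring:

\begin{lemma}\label{L2}
Each $u_t$ is a probability vector, $\|y_t(x)\|\le\frac{c}{1-c}u_t(x)$, and $\|e_t\|\le\frac{w_t}{1-c}$. If every pair in $\X$ is visited infinitely often, then $G_t\to\infty$. For finite $\X$, $G_t\ge1+R_t$.
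\end{lemma}

The next identity takes the place of ergodicity. A weighted sample equals its on-policy mean, plus noise, plus a nearly telescoping term.

\begin{lemma}\label{L3}
Let $g_t=g(x_t,r_t,s_{t+1})$ be bounded and real, with conditional mean $\bar g(x_t)$, and let $f:\X\to\mathbb R^k$ be bounded. Put $q=(I-cQ)^{-1}\bar g$ and $\bar m=\sum_x(z(x)\bar g(x)+d(x)f(x))$. Let $h$ be a bounded solution of $h-Qh=\phi q+f-\bar m$. Then
\begin{equation}\label{key}
e_tg_t+w_tf(x_t)=w_t\bar m+M_t-\frac{H_{t+1}-H_t}{p_t},
\end{equation}
where $H_t=\sum_x(u_t(x)h(x)+y_t(x)q(x))$ is bounded and
\[
M_t=e_t\big[g_t+c\,\pi q(s_{t+1})-q(x_t)\big]+w_t\big[\pi h(s_{t+1})-Qh(x_t)\big]
\]
satisfies $\E[M_t|\mathcal F_t]=0$ and $\|M_t\|\le Cw_t$.
\end{lemma}

\begin{theorem}\label{T1}
Let $0<\vartheta<\nu/2$ and $\eta>0$. There is a constant $C$, depending only on $\eta,\vartheta,\nu,b,k,\gamma,\lambda,\sigma,\tau$, such that for every behavior, with probability at least $1-\eta$, for all $t$,
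\[
\|\theta_t-\theta^*\|\le CG_t^{-\vartheta},\qquad
\|\bar\theta_t-\theta^*\|\le C\sqrt{\frac{\log(2G_t)}{G_t}} .
\]
In particular, $\theta_t$ and $\bar\theta_t$ converge to $\theta^*$ almost surely on the event that every pair in $\X$ is visited infinitely often.
\end{theorem}

No algorithm can weaken this condition. Take $\phi\equiv1$ and two MDPs that differ only in the mean, $0$ or $1/2$, of an independent $\pm1$ reward at one pair of $\X$. They have different $\theta^*$. Yet their data laws are mutually absolutely continuous on the event that this pair is visited finitely often.

From here on $\mathcal S$ is finite. For a tuple $\Theta=(\theta,\tilde d,\tilde z,q,h)$ define
\[
\xi_t(\Theta)=\tilde z(x_t)\big[\delta_t(\theta)+c\,\pi q(s_{t+1})-q(x_t)\big]
+\tilde d(x_t)\big[\pi h(s_{t+1})-h(x_t)+\phi(x_t)q(x_t)\big].
\]
Let $\Theta^*=(\theta^*,d,z,q^*,h^*)$ and $\xi_t=\xi_t(\Theta^*)$, which has conditional mean zero. Put
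\[
\Lambda_t=A^{-1}\sum_x\frac1{N_t(x)}\sum_{i<t:\,x_i=x}\xi_i .
\]

\begin{lemma}\label{L4}
(a) $\sum_x\E[\xi_t(\Theta)\mid x_t=x]=-A(\theta-\theta^*)+O(\|\Theta-\Theta^*\|^2)$.

(b) For each $\eta>0$ there is $C$ such that for every behavior, with probability at least $1-\eta$, $\|\theta_t^\CE-\theta^*-\Lambda_t\|\le C\log(n_t)/n_t$ whenever $n_t\ge C$.
\end{lemma}

Call a behavior \emph{ergodic} if there are constants $f(x)>0$ such that, almost surely, for all $x\in\X$,
\begin{equation}\label{erg}
\lim_{\ell\to\infty}\limsup_{T\to\infty}\frac1T\sum_{t<T}\Big|\frac{N_{t+\ell}(x)-N_t(x)}{\ell}-f(x)\Big|=0 .
\end{equation}
By the ergodic theorem, this holds whenever $(x_t)$ is stationary and ergodic and gives every pair positive probability. It includes the setting of \citet{HM}, with $f(s,a)=d_\mu(s)\mu(a|s)$.

\begin{theorem}\label{T2}
Let $b>0$ and let the behavior be ergodic. Then $G_T^{-1}\sum_{t<T}u_t(x)\to d(x)/f(x)$ almost surely, $\bar\theta_T$ is efficient, and
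\[
\sqrt T(\bar\theta_T-\theta^*)\Rightarrow\mathcal N\Big(0,\;A^{-1}\sum_x\frac{\mathrm{Cov}(\xi_t\mid x_t=x)}{f(x)}\,A^{-\top}\Big).
\]
\end{theorem}

\subsection{Relation to COP-TD($\lambda,\beta$)}

Under a fixed policy $\mu$ we have $d(s,a)/f(s,a)=\rho_d(s)\pi(a|s)/\mu(a|s)$. Theorem \ref{T2} therefore recovers the weight that COP-TD aims for, without knowledge of $\mu$. COP-TD changes its table at the successor and then projects. Flow-TD removes from the predecessor exactly what it gives to the successor, so it needs neither a projection nor products of ratios. Theorem \ref{T1} even allows $b=0$, where the table need not settle. A step costs $O(k|\mathcal A|)$ operations. The tables hold one number per pair if $\lambda=0$, and $k+1$ otherwise.

\section{The Frozen Pilot Approach for Handling Drifting Behavior}

\subsection{Corrected Flow-TD($\lambda$)}

When frequencies drift, Flow-TD weights the samples of one pair unequally, whereas $\Lambda_t$ weights them equally. Lemma \ref{L4} suggests a repair: freeze a pilot estimate of $\Theta^*$, and average $\xi_t(\Theta)$ separately at each pair. Fix $\kappa\in(0,1)$ and $\epsilon\in(0,1/4)$, and put $m_0=2$, $m_{i+1}=\lceil m_i^{1+\epsilon}\rceil$. Write $A_t=e_t(\phi(s_t)-\gamma\phi(s_{t+1}))^\top$.

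\begin{algorithm}[h]
\caption{Corrected Flow-TD($\lambda$)}
\begin{algorithmic}[1]
\STATE Run Flow-TD($\lambda$) with $\nu=1-\epsilon$, and accumulate the sums in
\[
\hat d(x)=\tfrac1{G_t}\textstyle\sum_{i<t:x_i=x}w_i,\quad
\hat z(x)=\tfrac1{G_t}\sum_{i<t:x_i=x}e_i,\quad
\hat A=\tfrac1{G_t}\sum_{i<t}A_i .
\]
\STATE Start from $\hat q=0$, $\hat h=0$. In each cover, store the first outcome $(r,s')$ of each pair. When the $j$-th cover ends, update all pairs simultaneously, using the current $\theta_t$:
\begin{align*}
\hat q(x)&\leftarrow\hat q(x)+j^{-\nu}\big[r+(\gamma\phi(s')-\phi(x))^\top\theta_t+c\,\pi\hat q(s')-\hat q(x)\big],\\
\hat h(x)&\leftarrow\hat h(x)+j^{-\nu}\big[\phi(x)\hat q(x)+\pi\hat h(s')-\hat h(x)-\hat h(x^\circ)\big].
\end{align*}
\STATE After each cover $m_i$, freeze a pilot $\Theta=(\theta_t,\hat d,\hat z,\hat q,\hat h)$ together with $\hat A$. For each pilot and pair, maintain the average $\bar\xi(x)$ of $\xi(\Theta)$ over subsequent visits.
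\STATE At time $t$, let $m(t)$ be the largest $m_i\le\min(R_t,n_t^\kappa)$, and discard older pilots. Using the pilot of cover $m(t)$, output
$\hat\theta_t=\theta+\hat A^{-1}\sum_x\bar\xi(x)$. If this is undefined, output $\bar\theta_t$.
\end{algorithmic}
\end{algorithm}

Since $n_t\ge R_t$, every retained pilot has $(R_t^\kappa/2)^{1/(1+\epsilon)}\le m_i\le R_t$. Their number is thus bounded in terms of $\kappa$ and $\epsilon$. The algorithm stores $O(k|\X|)$ numbers and takes $O(k^2+k|\mathcal A|)$ amortized operations per step.

Let $\psi_t$ be the largest fraction, over pairs $x$, of the $N_t(x)$ visits that precede the pilot in use.

\begin{theorem}\label{T3}
For each $\eta>0$ there is $C$ such that for every behavior, with probability at least $1-\eta$,
\[
\|\hat\theta_t-\theta_t^\CE\|\le C\Big(m(t)^{-1+2\epsilon}+\sqrt{\psi_t\log(n_t)/n_t}\Big)
\]
for all $t$ with $m(t)\ge C$ and $\psi_t\le1/2$. The constant is uniform over compact sets of MDPs on $\X$ that satisfy Assumptions 2 and 3.
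\end{theorem}

\begin{corollary}\label{C1}
Let $0<\kappa_1<\kappa_0\le1$. For suitable $\kappa,\epsilon$, almost surely on the event that $R_t\ge t^{\kappa_0}$ for all large $t$,
\[
\|\hat\theta_t-\theta_t^\CE\|=O(n_t^{-\kappa_1})+o(n_t^{-1/2}).
\]
Hence for every $\kappa_0>1/2$, efficiency is attained with $O(k|\X|)$ memory.
\end{corollary}

The corollary permits frequencies that never converge, and periods of length proportional to $t$ in which most pairs are not visited.

\subsection{Hardness below the Square Root}

An algorithm \emph{uses $\mathsf B$ bits} if it retains one of $2^{\mathsf B}$ memory states between samples. It may know the time and the behavior, and may use unlimited computation and shared randomness.

\begin{theorem}\label{T4}
Fix $\kappa_0\in(0,1/2)$, $\epsilon>0$ and $L\ge1$, and let $|\mathcal S|=|\X|=4L+1$ and $\phi\equiv1$. There are a constant $t_0$ and a compact set of three-action MDPs satisfying Assumptions 2 and 3 with the following property. For every large $T$ there is a behavior with $R_t\ge t^{\kappa_0}$ for all $t\ge t_0$ and $n_T=\lfloor T/|\mathcal S|^2\rfloor$, under which any algorithm that achieves
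\[
\Pr\big(|\hat\theta_T-\theta^*|\le T^{-\kappa_0-\epsilon}\big)\ge\tfrac12
\]
on all these MDPs uses at least $\frac\epsilon7L^2\log_2T$ bits.
\end{theorem}

On these problems $\theta_T^\CE$ has error of order $T^{-1/2}$. Corrected Flow-TD comes arbitrarily close to the exponent $\kappa_0$ with $O(|\mathcal S|)$ numbers of $O(\log T)$ bits each. Any better exponent needs $\Omega(|\mathcal S|^2)$ such numbers.

\section{Conclusion}

Consistency does not require a converging ratio estimate. It is enough that the weights conserve flow, and this can be enforced under any behavior. The resulting algorithm is efficient under ergodic behavior, and for general behavior $\sqrt t$ covers mark the boundary between linear and quadratic memory.

As in Theorem 1 of \citet{HM}, the auxiliary weights are tabular, and we do not treat their approximation by features. We have not optimized the constants, and efficiency at exactly $\kappa_0=1/2$ remains open.

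\begin{thebibliography}{99}\small
\bibitem[Abiteboul et al.(2003)]{APC} S. Abiteboul, M. Preda, G. Cobena. Adaptive on-line page importance computation. \emph{WWW}, 2003.
\bibitem[Benveniste et al.(1990)]{BMP} A. Benveniste, M. M\'etivier, P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem[Even-Dar and Mansour(2003)]{EM} E. Even-Dar, Y. Mansour. Learning rates for Q-learning. \emph{JMLR}, 2003.
\bibitem[Gelada and Bellemare(2019)]{GB} C. Gelada, M. Bellemare. Off-policy deep reinforcement learning by bootstrapping the covariate shift. \emph{AAAI}, 2019.
\bibitem[Hallak and Mannor(2017)]{HM} A. Hallak, S. Mannor. Consistent on-line off-policy evaluation. \emph{ICML}, 2017.
\bibitem[He et al.(2023)]{He} J. He, F. Che, Y. Wan, A. R. Mahmood. Loosely consistent emphatic temporal-difference learning. \emph{UAI}, 2023.
\bibitem[Kallus and Uehara(2022)]{KU} N. Kallus, M. Uehara. Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. \emph{Operations Research}, 2022.
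\bibitem[Khamaru et al.(2021)]{Kh} K. Khamaru, A. Pananjady, F. Ruan, M. Wainwright, M. Jordan. Is temporal difference learning optimal? An instance-dependent analysis. \emph{SIAM J. Math. Data Sci.}, 2021.
\bibitem[Kremer et al.(1999)]{KNR} I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. \emph{Computational Complexity}, 1999.
\bibitem[Liu et al.(2018)]{Liu} Q. Liu, L. Li, Z. Tang, D. Zhou. Breaking the curse of horizon: Infinite-horizon off-policy estimation. \emph{NeurIPS}, 2018.
\bibitem[Mandel et al.(2016)]{Mandel} T. Mandel, Y.-E. Liu, E. Brunskill, Z. Popovi\'c. Offline evaluation of online reinforcement learning algorithms. \emph{AAAI}, 2016.
\bibitem[Nachum et al.(2019)]{Nachum} O. Nachum, Y. Chow, B. Dai, L. Li. DualDICE: Behavior-agnostic estimation of discounted stationary distribution corrections. \emph{NeurIPS}, 2019.
\bibitem[Polyak and Juditsky(1992)]{PJ} B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 1992.
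\bibitem[Precup et al.(2001)]{PSD} D. Precup, R. Sutton, S. Dasgupta. Off-policy temporal-difference learning with function approximation. \emph{ICML}, 2001.
\bibitem[Sutton et al.(2016)]{SMW} R. Sutton, A. R. Mahmood, M. White. An emphatic approach to the problem of off-policy temporal-difference learning. \emph{JMLR}, 2016.
\bibitem[Tsitsiklis(1994)]{Ts} J. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. \emph{Machine Learning}, 1994.
\bibitem[Tsitsiklis and Van Roy(1997)]{TVR} J. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans. Automatic Control}, 1997.
\bibitem[van der Laan and Kallus(2026a)]{LK1} L. van der Laan, N. Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.
\bibitem[van der Laan and Kallus(2026b)]{LK2} L. van der Laan, N. Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.
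\bibitem[van Hasselt et al.(2021)]{vH} H. van Hasselt, S. Madjiheurem, M. Hessel, D. Silver, A. Barreto, D. Borsa. Expected eligibility traces. \emph{AAAI}, 2021.
\bibitem[Zhang et al.(2020)]{ZLW} S. Zhang, B. Liu, S. Whiteson. GradientDICE: Rethinking generalized offline estimation of stationary values. \emph{ICML}, 2020.
\end{thebibliography}

\section{Appendix}

Constants may change between lines and never depend on the behavior. Each proof intersects finitely many events, among which the failure probability $\eta$ is divided. Terms with $x_t\notin\X$ are zero.

\subsection{Proof of Lemma \ref{L1}}

Take four layers of states, of sizes $M,1,1,1$, and let $K=52$. The target moves from layer 1 to 2, from 2 to 3, and from 3 to 4. In layer 4 it stays with probability $1-1/K$, and otherwise moves to a uniform state of layer 1. Let each action name the next state. The policy $\mu$ draws it with probabilities proportional to $v=(1,\dots,1,K)$, so $d_\mu\propto v$. Replacing $d_\mu$ by $v$ only multiplies $J$ by a positive constant.

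Represent vectors that are constant on layer 1 by their four layer totals. On these, $B=S-I$, where $S$ is the forward cyclic shift. The vector $v$ has totals $(M,1,1,K)$, and the functional $v^\top$ has coefficients $(1,1,1,K)$. For $\omega^4\ne1$ put
\[
\mathsf x=(\omega-S)^{-1}v=(\omega^3+\omega^2S+\omega S^2+S^3)v/(\omega^4-1).
\]
Then $B\mathsf x=(\omega-1)\mathsf x-v$. Hence $J\mathsf x=(\omega-1)\mathsf x$ whenever $v^\top\mathsf x=0$, that is, whenever
\[
(M+2+K^2)\omega^3+(M+1+2K)(\omega^2+\omega)+MK+K+2=0 .
\]
Divided by $M$, this polynomial tends to $(\omega+4)(\omega^2-3\omega+13)$ as $M\to\infty$. The limit has roots with real part $3/2$, so for large $M$ some root has $\mathrm{Re}\,\omega>1$. \qed

\subsection{Proof of Lemma \ref{L2}}

A step removes mass $p_tw_t\le u_t(x_t)$ and deposits the same amount. Suppose the bound on $y_t$ holds. Then $\|e_t\|\le w_t/(1-c)$, so each deposited trace has norm at most $c/(1-c)$ times the deposited mass. The bounds follow by induction.

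Fix a time $s$. The entry $u(x)$ decreases only at visits to $x$. Therefore the first visit to $x$ from time $s$ on has weight at least $u_s(x)$. Once the finite support of $u_s$ has been visited, $G$ has grown by at least $1$. This gives both claims about $G_t$. \qed

\subsection{Proof of Lemma \ref{L3}}

By \eqref{z}, the function $\phi q+f-\bar m$ has $d$-mean zero, so $h$ exists. Lines 5 and 6 of Algorithm 1 give
\[
\frac{H_{t+1}-H_t}{p_t}=w_t[\pi h(s_{t+1})-h(x_t)]+c\,e_t\,\pi q(s_{t+1})-y_t(x_t)q(x_t).
\]
Substituting $y_t(x_t)=e_t-w_t\phi(x_t)$ and $h=Qh+\phi q+f-\bar m$ gives \eqref{key}. The quantities $w_t,e_t$ are $\mathcal F_t$-measurable, and both brackets in $M_t$ have conditional mean zero. The bounds follow from Lemma \ref{L2}. \qed

\subsection{Proof of Theorem \ref{T1}}

We start with a deterministic lemma.

\begin{lemma}\label{L5}
Let $w_t\in[0,1]$, $G_t=1+\sum_{i<t}w_i$, $\alpha_t=G_t^{-\nu}$ and
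\[
\Delta_{t+1}=\Delta_t+\alpha_t(\mathsf g_t-A_t\Delta_t),\qquad\|A_t\|\le Kw_t .
\]
Let all eigenvalues of $A$ have positive real part. Suppose that for some $\vartheta>0$ and all $s\le t$ with $G_t-G_s\le G_s^\nu$,
\[
\Big\|\sum_{s\le i<t}\alpha_i\mathsf g_i\Big\|+\Big\|\sum_{s\le i<t}\alpha_i(A_i-w_iA)\Big\|\le KG_s^{-\vartheta}.
\]
Then $\|\Delta_t\|\le C(1+\|\Delta_0\|)G_t^{-\vartheta}$ for all $t$.
\end{lemma}

\begin{proof}
By Lyapunov's theorem we may change the inner product, and $K$, so that $\langle v,Av\rangle\ge2c_0\|v\|^2$ with $c_0>0$. For the matrix in \eqref{mean} no change is needed. Fix a small $\ell>0$, and then a large $G^\circ$.

The time until $G_t$ reaches $G^\circ$ splits into at most $2G^\circ+2$ stretches on which $G$ grows by at most $1$. The hypothesis and Gronwall's inequality bound $\Delta_t$ there by $C(1+\|\Delta_0\|)$.

Split later times into blocks. A block starting at $s$ ends at the first $t$ with $\sum_{s\le i<t}\alpha_iw_i\ge\ell$. This sum is at most $2\ell$, and $G_t-G_s\le2\ell G_s^\nu+1\le G_s^\nu$. For $s\le j\le t$,
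\[
\Delta_j-\Delta_s=-\sum_{s\le i<j}\alpha_iw_iA\Delta_s+E_j-\sum_{s\le i<j}\alpha_iA_i(\Delta_i-\Delta_s),
\]
where $\|E_j\|\le E:=KG_s^{-\vartheta}(1+\|\Delta_s\|)$. If $4K\ell\le1$, this implies
\begin{equation}\label{inblock}
\max_j\|\Delta_j-\Delta_s\|\le4\ell\|A\|\|\Delta_s\|+2E .
\end{equation}
Substituting \eqref{inblock} back gives
\[
\|\Delta_t\|\le(1-c_0\ell+8K\|A\|\ell^2)\|\Delta_s\|+2E
\le(1-c_0\ell/2)\|\Delta_s\|+2KG_s^{-\vartheta}.
\]
Since $\nu<1$, we have $(G_t/G_s)^\vartheta\le1+c_0\ell/4$ for large $G^\circ$. Hence $G^\vartheta\|\Delta\|$ is bounded at the ends of blocks. Inequality \eqref{inblock} covers the remaining times, including those in a last block that never ends.
\end{proof}

\paragraph{Partial sums.}
Let $M_t$ be as in Lemma \ref{L3}. For integers $1\le j<l$, the martingale differences $M_i\one\{j\le G_i<l\}$ have predictable bounds whose squares sum to at most $C(l-j+1)$. Apply the maximal Azuma--Hoeffding inequality to each coordinate and take a union bound over $(j,l)$. With probability at least $1-\eta$, for all $s\le t$,
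\begin{equation}\label{az}
\Big\|\sum_{s\le i<t}M_i\Big\|\le C\sqrt{(G_t-G_s+1)\log(2G_t)} .
\end{equation}
Since $H_i$ is bounded and $1/p_i$ is nondecreasing, summation by parts in \eqref{key} yields
\begin{equation}\label{sums}
\Big\|\sum_{s\le i<t}\big(e_ig_i+w_if(x_i)-w_i\bar m\big)\Big\|
\le C\sqrt{(G_t-G_s+1)\log(2G_t)}+CG_t^b .
\end{equation}

\paragraph{The last iterate.}
The error $\Delta_t=\theta_t-\theta^*$ obeys the recursion of Lemma \ref{L5}, with $\mathsf g_t=e_t\delta_t(\theta^*)$ and $A_t=e_t(\phi(s_t)-\gamma\phi(s_{t+1}))^\top$. Apply Lemma \ref{L3} with $f=0$ to $\delta_t(\theta^*)$ and to each coordinate of $\phi(s_t)-\gamma\phi(s_{t+1})$. By \eqref{mean}, the means $\bar m$ are $0$ and the columns of $A$. Thus
\begin{equation}\label{dec}
\mathsf g_t=M_t^*-\frac{H^*_{t+1}-H^*_t}{p_t},\qquad
A_t-w_tA=M_t'-\frac{H'_{t+1}-H'_t}{p_t}.
\end{equation}
As $\alpha_i$ is nonincreasing, \eqref{sums} and summation by parts bound the sums in Lemma \ref{L5} by
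\[
CG_s^{-\nu}\Big(\sqrt{G_s^\nu\log(2G_s)}+G_s^b\Big)\le CG_s^{-\vartheta}.
\]
Here we used $b<\nu-\frac12<\frac\nu2$. The first bound of the theorem follows.

\paragraph{The average.}
Choose $\vartheta\in(\nu-\frac12,\frac\nu2)$. Since $G_t\bar\theta_t=\theta_0+\sum_{i<t}w_i\theta_i$, the recursion gives
\[
G_tA(\bar\theta_t-\theta^*)=A\Delta_0+\sum_{i<t}\mathsf g_i-\sum_{i<t}\frac{\Delta_{i+1}-\Delta_i}{\alpha_i}-\sum_{i<t}(A_i-w_iA)\Delta_i .
\]
The first sum is $\sum_{i<t}M_i^*+O(G_t^b)$. The second is $O(G_t^{\nu-\vartheta})$ by summation by parts. Split the third using \eqref{dec}. As $\|\Delta_{i+1}-\Delta_i\|\le C\alpha_iw_i$, summation by parts bounds its $H'$ part by
\[
CG_t^b+C\sum_{i<t}\alpha_iw_iG_i^b\le CG_t^{1-\nu+b}.
\]
In its $M'$ part, replace $\Delta_i$ by $\Delta_i\one\{\|\Delta_i\|\le CG_i^{-\vartheta}\}$, which changes nothing on our event. The squared predictable bounds over $\{G_i<l\}$ then sum to at most $Cl^{1-2\vartheta}$. The argument for \eqref{az} bounds this part by $CG_t^{1/2-\vartheta}\sqrt{\log(2G_t)}$.

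All these exponents are below $1/2$. So for some $\epsilon_0>0$,
\begin{equation}\label{exp}
\bar\theta_t-\theta^*=\frac1{G_t}A^{-1}\sum_{i<t}M_i^*+O(G_t^{-1/2-\epsilon_0}).
\end{equation}
Now \eqref{az} gives the second bound. Almost sure convergence follows from Lemma \ref{L2}, since $\eta$ is arbitrary. \qed

\subsection{Proof of Lemma \ref{L4}}

(a) The two brackets in $\xi_t(\Theta)$ have conditional means $D_1=\bar\delta_\theta-(I-cQ)q$ and $D_2=(Q-I)h+\phi q$. These are affine in $\Theta$ and vanish at $\Theta^*$. By \eqref{z}, \eqref{mean} and $d^\top Q=d^\top$, we have $\sum_x(zD_1+dD_2)=-A(\theta-\theta^*)$. Hence
\begin{equation}\label{dr}
\sum_x\E[\xi_t(\Theta)\mid x_t=x]=-A(\theta-\theta^*)+\sum_x\big((\tilde z-z)D_1+(\tilde d-d)D_2\big),
\end{equation}
which proves (a).

(b) Encode an outcome as the reward together with the indicator vector of the next state. By Assumption 1, the successive outcomes at $x$ form an initial segment of an i.i.d.\ sequence. Let $Y_x(n)$ be its centered partial sums. By Hoeffding's inequality, with probability at least $1-\eta$,
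\begin{equation}\label{Y}
\|Y_x(n)\|\le C\sqrt{n\log(2n)}\qquad\text{for all }x\text{ and }n\ge1 .
\end{equation}
The empirical MDP is then within $O(\epsilon_t)$ of the true one, where $\epsilon_t=\sqrt{\log(n_t)/n_t}$.

Let $\iota$ be the indicator vector of $x^\circ$ and $U=I-Q+\one\iota^\top$. The eigenvalues of $U$ are $1$ and the numbers $1-\omega$, for eigenvalues $\omega\ne1$ of $Q$. All have positive real part. Since $d^\top=\iota^\top U^{-1}$, the quantities $d,z,A$ are smooth functions of the model near the true one. Their empirical versions therefore have error $O(\epsilon_t)$.

Apply \eqref{dr} in the empirical MDP, with the true $\Theta^*$ as argument. Its left side is $A\Lambda_t=O(\epsilon_t)$, and $D_1,D_2=O(\epsilon_t)$. Thus $A\Lambda_t=(A+O(\epsilon_t))(\theta_t^\CE-\theta^*)+O(\epsilon_t^2)$, which gives (b). \qed

\subsection{Proof of Theorem \ref{T2}}

Condition \eqref{erg} implies $N_T(x)/T\to f(x)$. Hence $G_t\to\infty$ and $p_t\to0$. Put $F=\mathrm{diag}(f)$ and $W=\sum_xd(x)/f(x)$. Averaging the table updates with frequencies $f$ gives the linear field
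\[
(u,y)\mapsto\big((Q^\top-I)Fu,\;(cQ^\top-I)Fy+cQ^\top F(u\phi)\big).
\]
By \eqref{z}, $z=d\phi+cQ^\top z$. So the field vanishes at $u^*=d/(Wf)$ and $y^*=(z-d\phi)/(Wf)$.

Let $\mathcal B$ be its restriction to the invariant subspace $\sum_xu(x)=0$. It is block triangular. The first diagonal block is the transposed generator of an irreducible continuous-time chain, restricted to zero-sum vectors. The second has negative diagonal and is strictly diagonally dominant by columns. Thus all eigenvalues of $\mathcal B$ have negative real part. Choose an inner product with $\langle v,\mathcal Bv\rangle\le-c_0\|v\|^2$, where $c_0>0$.

The bounded sequence $v_t=(u_t-u^*,y_t-y^*)$ satisfies
\[
v_{t+1}=v_t+p_t\Big(\sum_x\one\{x_t=x\}\mathcal B_x(v_t)+\zeta_t\Big).
\]
Here the $\mathcal B_x$ are affine, $\sum_xf(x)\mathcal B_x(v)=\mathcal Bv$, and the $\zeta_t$ are bounded martingale differences. Therefore
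\begin{align*}
\frac{\|v_{t+1}\|^2-\|v_t\|^2}{2p_t}\le{}&-c_0\|v_t\|^2+\langle v_t,\zeta_t\rangle+Cp_t\\
&+\sum_x(\one\{x_t=x\}-f(x))\langle v_t,\mathcal B_x(v_t)\rangle .
\end{align*}
Sum over $t<T$. The left side is $O(T^b)$ by summation by parts. The terms $\langle v_t,\zeta_t\rangle$ and $Cp_t$ contribute $o(T)$ almost surely. The sequence $\langle v_t,\mathcal B_x(v_t)\rangle$ is bounded and its increments tend to zero. So for fixed $\ell$, replacing $\one\{x_t=x\}$ by its average over $[t,t+\ell)$ changes the last sum by $o(T)$. By \eqref{erg}, that sum is itself $o(T)$. We conclude that
\[
\frac1T\sum_{t<T}\|v_t\|^2\to0\quad\text{almost surely.}
\]
It follows that $G_T/T\to\sum_xf(x)u^*(x)=1/W$, and the first claim holds.

The brackets in $M_t^*$ are those of $\xi_t$. Hence $M_t^*-\xi_t/(Wf(x_t))$ is a martingale difference of norm at most $C\|v_t\|$. By bounded convergence, its sum over $t<T$ has second moment $o(T)$. With \eqref{exp},
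\[
\bar\theta_T-\theta^*=\frac1TA^{-1}\sum_{t<T}\frac{\xi_t}{f(x_t)}+o_P(T^{-1/2})=\Lambda_T+o_P(T^{-1/2}).
\]
Lemma \ref{L4}(b) gives efficiency, and the martingale central limit theorem gives the limit law. \qed

\subsection{Proof of Theorem \ref{T3}}

\paragraph{The pilots.}
Let $\vartheta=\frac12-\epsilon<\nu/2$. At the end of cover $j$ we have $G_t\ge j$, so $\theta_t$ has error $O(j^{-\vartheta})$ by Theorem \ref{T1}. So do $\hat A,\hat z,\hat d$, by \eqref{sums} with $s=0$. For $\hat z$ take $g$ to be an indicator, and for $\hat d$ take $f$ to be an indicator times a unit vector.

Indexed by covers, the error $(\hat q-q^*,\hat h-h^*)$ obeys the recursion of Lemma \ref{L5} with $w\equiv1$. Its mean matrix is block triangular with diagonal blocks $I-cQ$ and $U$, whose eigenvalues have positive real part. The random matrices are affine in the stored outcomes. The additive term is a centered affine function of these outcomes, plus $O(\|\theta_t-\theta^*\|)=O(j^{-\vartheta})$.

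For each $x$, the outcomes stored in successive covers form an initial segment of an i.i.d.\ sequence. Their centered sums thus satisfy \eqref{az} with $w\equiv1$. The step sizes in any window of Lemma \ref{L5} sum to at most $1$, so the $O(j^{-\vartheta})$ term also meets its hypothesis. Hence, with probability at least $1-\eta$, the pilot of every cover $m$ has error at most $Cm^{-\vartheta}$.

\paragraph{The correction.}
Work also on the event \eqref{Y}, and write $m=m(t)\le n_t$. For a pair $x$, let $N=N_t(x)$, and let $N_0\le\psi_tN$ count its visits before the pilot. The mean of the later outcomes differs from the mean of all outcomes by
\begin{equation}\label{stale}
\Big\|\frac{Y_x(N)-Y_x(N_0)}{N-N_0}-\frac{Y_x(N)}N\Big\|
\le\frac{2\psi_t\|Y_x(N)\|+2\|Y_x(N_0)\|}{N}
\le C\sqrt{\frac{\psi_t\log n_t}{n_t}} .
\end{equation}
In particular, it is within $C\sqrt{\log(n_t)/n_t}\le Cm^{-\vartheta}$ of its expectation. Let $\Lambda_t'=O(m^{-\vartheta})$ be $\Lambda_t$ computed from the later outcomes only.

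The difference $\xi(\Theta)-\xi(\Theta^*)$ is affine in the outcome, with coefficients $O(m^{-\vartheta})$. Its average at $x$ is therefore within $O(m^{-2\vartheta})$ of its conditional mean. By Lemma \ref{L4}(a),
\[
\sum_x\bar\xi(x)=-A(\theta-\theta^*)+A\Lambda_t'+O(m^{-2\vartheta}).
\]
For $m\ge C$ we have $\hat A^{-1}=A^{-1}+O(m^{-\vartheta})$. Thus $\hat\theta_t-\theta^*=\Lambda_t'+O(m^{-2\vartheta})$. Inequality \eqref{stale} bounds $\Lambda_t'-\Lambda_t$, and Lemma \ref{L4}(b) completes the bound. The MDP enters the constants only through matrix inverses and solutions of Lyapunov equations. These are continuous in the model, which gives the uniformity. \qed

\paragraph{Precision.}
Up to a horizon $T$, round all stored numbers to multiples of $T^{-10}$, with $u$ rounded upward and $y$ toward zero. The conclusions of Lemma \ref{L2} persist, except for an excess mass of $O(T^{-9})$. Identity \eqref{key} and the recursions acquire additive errors totalling $O(T^{-8})$, which \eqref{sums} and Lemma \ref{L5} absorb. So $O(\log T)$ bits per number suffice.

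\subsection{Proof of Corollary \ref{C1}}

Choose $\kappa\in(\kappa_1,\kappa_0)$, and $\epsilon$ with $\kappa(1-2\epsilon)/(1+\epsilon)\ge\kappa_1$. For large $t$ we have $n_t^\kappa\le t^\kappa\le R_t$. Hence $(n_t^\kappa/2)^{1/(1+\epsilon)}\le m(t)\le n_t^\kappa$. Cover $m(t)$ ends by time $O(n_t^{\kappa/\kappa_0})$, so $\psi_t=O(n_t^{\kappa/\kappa_0-1})$. Apply Theorem \ref{T3} with $\eta$ arbitrarily small. \qed

\subsection{Proof of Theorem \ref{T4}}

\paragraph{The MDPs.}
There is a hub, and there are left and right states, each indexed by $\{\pm1,\dots,\pm L\}$. The parameters are $\zeta\in[-\frac12,\frac12]^{L\times L}$, indices $I,J\in\{1,\dots,L\}$, and $\beta\in[0,\frac12]$. The target always takes the action \emph{go}, which acts as follows.
\begin{itemize}
\item From the hub, it moves to left state $I$ with probability $\beta$, and otherwise to a uniform left state.
\item From left state $i$, it moves to right state $j$ with probability $(1+\mathrm{sgn}(ij)\zeta_{|i||j|})/(2L)$.
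\item From a right state, it returns to the hub with a reward in $\{\pm1\}$. The mean is $\beta$ at $J$ and $0$ elsewhere.
\end{itemize}
All other rewards are zero. The action \emph{next} follows a fixed cycle through all states, and \emph{stay} does nothing. The family is compact and each target chain is irreducible. With $\phi\equiv1$, $(1-\gamma)\theta^*$ is the average reward, so
\begin{equation}\label{val}
(1-\gamma)\theta^*=\frac{\beta(1+\beta\zeta_{IJ})}{6L}.
\end{equation}

\paragraph{The behavior.}
A \emph{probe} of a state takes exactly $|\mathcal S|$ steps: reach it with \emph{next}, wait, and take \emph{go}. A \emph{round} probes every state once. Let $R=\lceil T^{\kappa_0}\rceil+2$ and $n=\lfloor T/|\mathcal S|^2\rfloor$. The behavior has three phases:
\begin{enumerate}
\item $R$ rounds;
\item $n-R$ probes of every left state;
\item $n-R$ probes of every other state, followed by waiting until time $T$.
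\end{enumerate}
After time $T$ it performs rounds forever. Then $n_T=n$. Also $R_t\ge t^{\kappa_0}$ for all $t\ge t_0$, where $t_0$ depends only on $L$ and $\kappa_0$.

\paragraph{The information bound.}
Let $\zeta$ be uniform on its cube and set $\beta=T^{-\kappa_0/2-\epsilon/3}$. Run the first two phases in the reference MDP that has the same $\zeta$ but $\beta=0$. Let $V$ consist of the resulting memory, the current state and the shared random seed. Then the mutual information satisfies $\mathcal I(\zeta;V)\le\mathsf B+\log_2|\mathcal S|$.

For any $(\zeta,I,J)$, the law of the first two phases differs from the reference law only at $R$ hub transitions and $R$ rewards. The Kullback--Leibler divergence is at most $R(2L+1)\beta^2$, which tends to zero. So the total variation distance is $o(1)$, uniformly.

The transitions of the third phase do not depend on $\zeta$. Given $V$, we can therefore simulate that phase for any chosen $(I,J)$, and insert the algorithm's output in \eqref{val}. This produces $\hat\zeta_{IJ}$ with
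\[
\Pr\big(|\hat\zeta_{IJ}-\zeta_{IJ}|\le6LT^{-\epsilon/3}\big)\ge\tfrac12-o(1).
\]
If $\hat\zeta_{IJ}$ were independent of $\zeta_{IJ}$, this event would have probability at most $12LT^{-\epsilon/3}$. The data processing inequality gives
\[
\mathcal I(\zeta_{IJ};V)\ge\big(\tfrac12-o(1)\big)\log_2\frac{T^{\epsilon/3}}{12L}-1 .
\]
The $L^2$ entries of $\zeta$ are independent, so $\mathcal I(\zeta;V)\ge\sum_{I,J}\mathcal I(\zeta_{IJ};V)$. Hence $\mathsf B\ge(\epsilon/6-o(1))L^2\log_2T$, which proves the theorem. \qed

\end{document}
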